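# iLSTD: The Limits of Non-Uniform Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The iLSTD(λ) algorithm for policy evaluation updates one feature weight at a time, and it is guaranteed to converge when that feature is drawn uniformly. We determine how far this guarantee extends, for on-policy evaluation of finite ergodic chains with $0<\gamma<1$, $0\le\lambda<1$ and decaying step sizes. There are three results. (1) Every selection mechanism whose probabilities stay within a factor $\rho^*=\cot^2(\psi/2)$ of one another converges, where $\sin\psi=\gamma(1-\lambda)/(1-\gamma^2\lambda)$. For every larger factor, some schedule that ignores the data diverges on a problem with sufficiently many features. (2) A continuous, scale-free mechanism converges on all problems, for all $\gamma$, if and only if its expected update is parallel to the gradient of a homogeneous potential. (3) Consequently, with three or more features, every proper mixture of uniform selection with selection proportional to $|\mu_j|^q$, where $\mu$ is the summed TD update, diverges on some problem with $\gamma$ near one, unless $q=2$. Each of the two components converges on its own. In all our counterexamples, the probability of divergence tends to one as the step sizes shrink.

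## 1 Introduction

Least-squares temporal difference learning, LSTD(λ), summarizes experience in a linear system and solves it [Boyan, 2002]. The iLSTD algorithm keeps the same system but relaxes only a few coordinates per time step [Geramifard *et al.*, 2006]. It therefore needs a *feature selection mechanism* to decide which coordinates these are.

Geramifard, Bowling, Zinkevich and Sutton [2007] proved that iLSTD(λ) converges under uniform random selection. Their analysis requires the expected update to be the full residual vector. One can meet this requirement by dividing each update by its selection probability, but that cancels, on average, the preference the mechanism was meant to express. They left the design of mechanisms that are both effective and convergent as an open question.

It is tempting to think that any mechanism is safe if it keeps visiting every feature and the step sizes are small. Fixed positive probabilities are indeed safe. In this paper we show that varying probabilities are not, and we locate the boundary exactly in two ways.

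First, we consider arbitrary history-dependent mechanisms and limit only the ratio between the largest and smallest selection probabilities. We find the largest ratio that guarantees convergence. For $\gamma=0.99$ and $\lambda=0$ it is about $1.33$.

Second, we allow any ratio but require the probabilities to be a continuous function of the line spanned by the current residual. Such a mechanism is safe for all discount rates exactly when it has a potential. This rules out a natural design, in which features are sampled in proportion to the magnitude of their residuals and a uniform choice is made with probability $\varepsilon$.

The two convergence statements rest on classical ideas. Our main contribution is the two converses, which to our knowledge are new.

## 2 Background

Throughout, $0<\gamma<1$ and $0\le\lambda<1$. A *problem* consists of a finite, irreducible, aperiodic Markov chain, a reward for each transition, and $n$ linearly independent features. We write $P$ for the transition matrix, $\pi$ for its stationary distribution, and $\Phi$ for the matrix with rows $\phi(s)^T$. The features need not be sparse. Norms are Euclidean unless marked, and $C$ denotes deterministic constants.

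### 2.1 iLSTD(λ)

From the traces $z_t=\gamma\lambda z_{t-1}+\phi(s_t)$, the algorithm accumulates

$$A_t=\sum_{i\le t}z_i\big(\phi(s_i)-\gamma\phi(s_{i+1})\big)^T,\qquad b_t=\sum_{i\le t}z_ir_{i+1}.$$

The averages $A_t/t$ and $b_t/t$ are bounded. With probability 1 they converge to limits $A$ and $b$ [Nedić and Bertsekas, 2003], where

$$A=\Phi^T\operatorname{diag}(\pi)\,h(P)\,\Phi,\qquad h(z)=\frac{1-\gamma z}{1-\gamma\lambda z}.$$

The TD(λ) solution is $\theta^*=A^{-1}b$.

Let $\mu_t=(b_t-A_t\theta_t)/t$ be the summed TD update divided by $t$. We take one coordinate update per time step. The mechanism forms a probability vector $p_t$ from the past, draws $j_t$ from it, and sets

$$\theta_{t+1}=\theta_t+\beta_t\,\mu_{t,j_t}\,e_{j_t}.\tag{1}$$

Following assumptions A5 and A6 of Geramifard *et al.* [2007], the step sizes are deterministic and satisfy, for some $v,\nu>0$,

$$0<\beta_t\le vt^{-\nu},\qquad \tau_t:=\sum_{i<t}\beta_i\to\infty.\tag{2}$$

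We track the true residual $x_t=A(\theta^*-\theta_t)$. It satisfies

$$x_{t+1}=x_t-\beta_t\mu_{t,j_t}Ae_{j_t},\qquad \|\mu_t-x_t\|\le E_t\|x_t\|+E_t',\tag{3}$$

where $E_t=\|A_tA^{-1}/t-I\|$ and $E'_t=\|b_t-A_t\theta^*\|/t$. Both quantities depend only on the data, are bounded by a constant, and tend to zero with probability 1.

A problem is *noise-free* if its rewards are $(\phi(s)-\gamma\phi(s'))^T\theta^*$. Its value function is then exactly representable, and $E_t'=0$. Any desired $\theta^*$ can be obtained in this way.

We use two terms in a strong sense.

- A mechanism **converges** on a problem if $\theta_t\to\theta^*$ with probability 1, for every $\theta_1$ and all step sizes satisfying (2).
- It **diverges** on a problem if, for every $\nu\in(0,1]$ and $\delta>0$, there is a $v>0$ with the following property. For all step sizes satisfying (2), the run from $\theta_1=0$ has $\|\theta_t\|\to\infty$ with probability at least $1-\delta$.

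### 2.2 Feature Selection

Sutton *et al.* [2008] analyze a related planning iteration under a fixed sampling distribution. Frommer and Szyld [2022] treat fixed probabilities and greedy selection for Hermitian positive definite and generalized diagonally dominant systems. Residual-dependent sampling has been studied for linear solvers by Gower *et al.* [2019] and Coleman [2026]. When $A$ is symmetric positive definite, every short coordinate step reduces the same energy, whichever coordinate is chosen. An on-policy matrix need be neither symmetric nor diagonally dominant, and that is the source of the difficulty here.

The closest precedent for our potential condition is in game theory. Hart and Mas-Colell [2001] and Hofbauer and Sandholm [2009] use integrability of a choice rule to prove convergence, and give examples of failure without it. We borrow that idea for sufficiency. Our converse applies to *every* non-integrable mechanism in the class we consider.

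## 3 The Matrices of On-Policy Problems

Define $\psi\in(0,\pi/2)$ by

$$\sin\psi=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.$$

A real matrix $A$ *has angle less than $\psi$* if $w^*Aw$ lies in the open sector $\{z\ne0:|\arg z|<\psi\}$ for every nonzero $w\in\mathbb C^n$. In particular, $w^TAw>0$ for real $w\neq0$. The next theorem refines the positive definiteness argument of Tsitsiklis and Van Roy [1997]. It lets us construct counterexamples as matrices.

**Theorem 1** *A real $n\times n$ matrix is the matrix $A$ of some problem if and only if it has angle less than $\psi$.*

**Proof** Direct calculation gives

$$h(z)=h_0-h_1\frac{z-\gamma\lambda}{1-\gamma\lambda z},\qquad h_0=\frac{1-\gamma^2\lambda}{1-\gamma^2\lambda^2},\qquad h_1=h_0\sin\psi .$$

Thus $h$ maps the unit disc onto a disc tangent to both sides of the sector.

Given a problem, put $B=(P-\gamma\lambda I)(I-\gamma\lambda P)^{-1}$. In the $\pi$-weighted norm $P$ is nonexpansive. So is $B$, because

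$$\|(I-\gamma\lambda P)y\|_\pi^2-\|(P-\gamma\lambda I)y\|_\pi^2=(1-\gamma^2\lambda^2)\big(\|y\|_\pi^2-\|Py\|_\pi^2\big).$$

For $f=\Phi w\neq0$ we have $w^*Aw=h_0\|f\|_\pi^2-h_1\langle f,Bf\rangle_\pi$. This lies in the open sector if $|\langle f,Bf\rangle_\pi|<\|f\|_\pi^2$. Otherwise $f$ is an eigenvector of $B$, and hence of $P$, with an eigenvalue of modulus one. Aperiodicity then forces $Pf=f$, and $w^*Aw=h(1)\|f\|_\pi^2>0$.

Conversely, let $A$ have angle less than $\psi$. Normalize its symmetric part to the identity and put its skew part in normal form. This gives $A=G^T\Lambda G$, where $G$ is invertible and $\Lambda$ is block diagonal with blocks

$$(1)\qquad\text{or}\qquad\begin{pmatrix}1&\zeta\\-\zeta&1\end{pmatrix},\quad 0<\zeta<\tan\psi.$$

A block $(1)$ is realized by independent fair coin flips with feature $\pm1$.

For a $2\times2$ block, choose a primitive $N$th root of unity $\chi$, with $N\ge3$, such that $\arg h(\chi)>\arctan\zeta$. Consider the chain on $\mathbb Z_N$ that advances by one with probability $u$ and otherwise stays. Use the features $\operatorname{Re}\chi^s$ and $\operatorname{Im}\chi^s$. Its matrix is

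$$\frac12\begin{pmatrix}\operatorname{Re}h(z)&\operatorname{Im}h(z)\\-\operatorname{Im}h(z)&\operatorname{Re}h(z)\end{pmatrix},\qquad z=1-u+u\chi .$$

By continuity, some $u\in(0,1)$ gives $\arg h(z)=\arctan\zeta$. Rescaling the features yields the block.

Now run these chains independently. Their product is irreducible and aperiodic. All features have mean zero, so the product has matrix $\Lambda$. Replacing $\Phi$ by $\Phi G$ gives $A$. $\square$

## 4 Tests for Convergence and Divergence

We next reduce both behaviors of the random algorithm to inequalities about its expected update. A function $f$ has *degree two* if $f(cx)=c^2f(x)$ for all $c>0$.

**Lemma 1** *Let $\xi_t$ be martingale differences with $|\xi_t|\le C$, and let $\eta>0$. Call $s$ quiet if*

$$\Big|\sum_{i=s}^{t-1}\beta_i\xi_i\Big|\le\eta\,(1+\tau_t-\tau_s)\quad\text{for all }t>s.$$

*With probability 1, all large $s$ are quiet. For fixed $C,\eta,\nu$, the probability that every $s$ is quiet tends to one as $v\to0$, uniformly over step sizes satisfying (2).*

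**Proof** Put $a=2\eta s^\nu/(C^2v)$. By Hoeffding's lemma, $\exp\big(a\sum_{i=s}^{t-1}\beta_i(\pm\xi_i-\eta)\big)$ is a supermartingale in $t$. The maximal inequality shows that $s$ fails to be quiet with probability at most $2\exp(-2\eta^2s^\nu/(C^2v))$. These bounds are summable in $s$, and their sum tends to zero with $v$. $\square$

**Lemma 2** *Let $V$ be $C^1$, of degree two, and positive away from the origin. Suppose that for some $c>0$ the mechanism always satisfies*

$$\nabla V(\mu_t)^TA\operatorname{diag}(p_t)\mu_t\ge c\|\mu_t\|^2.$$

*Then it converges.*

**Proof** Fix $a>0$ and let $f=\log(a+V)$. The map $(x,s)\mapsto\nabla V(x)/(as^2+V(x))$ is continuous and homogeneous of degree $-1$ away from the origin. Hence $(1+\|x\|)\|\nabla f(x)\|$ is bounded. Also, $(1+\|x\|)\|\nabla f(y)-\nabla f(x)\|$ tends to zero uniformly as $\|y-x\|/(1+\|x\|)\to0$.

Write $g_t=\operatorname{diag}(p_t)\mu_t$. By (3) and the mean value theorem, with probability 1,

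$$f(x_{t+1})-f(x_t)=\beta_t\big(-\nabla f(\mu_t)^TAg_t+\xi_t+o(1)\big),$$

where $\xi_t=-\nabla f(x_t)^TA(\mu_{t,j_t}e_{j_t}-g_t)$ is a bounded martingale difference.

For large $t$, $V(x_t)\ge a$ implies $V(\mu_t)\ge a/2$. The first term in the parentheses is then at most $-3\eta$, where $\eta=c/(9\max_{\|x\|=1}V(x))$. So if $s$ is large and $V(x_i)\ge a$ for $s\le i<t$, Lemma 1 gives

$$f(x_t)\le f(x_s)+\eta-\eta(\tau_t-\tau_s).$$

It follows that $V(x_t)<a$ infinitely often. A single step changes $f$ by $o(1)$, so $\limsup f(x_t)\le\log(2a)+\eta$. Since $\eta$ does not depend on $a$, letting $a\to0$ along a sequence proves that $x_t\to0$. $\square$

For divergence we consider mechanisms $p_t=p(\tau_t,\mu_t)$. Here $p$ is continuous for $\mu\neq0$, periodic in $\tau$, and unchanged by positive scaling of $\mu$. Put $g(\tau,x)=\operatorname{diag}(p(\tau,x))x$, with $g(\tau,0)=0$, and write

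$$\dot f=\partial_\tau f-\nabla f^TAg .$$

The next lemma is a stochastic version of Chetaev's instability test.

**Lemma 3** *Let $W(\tau,x)$ be $C^1$, of degree two in $x$, and periodic in $\tau$ with a period shared by $p$. Suppose that $W(0,x_1)>0$, and that $\dot W>0$ wherever $x\ne0$ and $W\ge0$. Then the mechanism diverges on every noise-free problem with matrix $A$ and $\theta^*=A^{-1}x_1$.*

**Proof** Let $H=W/\|x\|^2$ and $L=\log W$. By compactness, $\dot W/\|x\|^2$ has a positive lower bound on $\{H\ge0\}$. Moreover $|\dot H-\dot W/\|x\|^2|\le C|H|$. We can therefore choose $a,c>0$ such that

$$H(0,x_1)\ge4a,\qquad \dot H\ge c\ \text{ on }\{0\le H\le3a\},\qquad \dot L\ge c\ \text{ on }\{H\ge a\}.$$

The problem is noise-free, so $\|\mu_t\|\le C\|x_t\|$. For small $v$, it follows that $x_t$ never vanishes and that each step changes $H$ by at most $C\beta_t$.

Let $f$ be $H$ or $L$, and write $f_t=f(\tau_t,x_t)$. Whenever $H_t\ge a$,

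$$f_{t+1}-f_t=\beta_t\big(\dot f(\tau_t,x_t)+\xi^f_t+o^f_t\big),$$

where $\xi_t^f=-\nabla f(\tau_t,x_t)^TA\big(\mu_{t,j_t}e_{j_t}-g(\tau_t,\mu_t)\big)$. Set $\xi_t^f=0$ at all other times. These are bounded martingale differences, because $\nabla f$ is homogeneous of degree $-1$. Homogeneity and uniform continuity also show that $o_t^f\to0$ uniformly as $\beta_t+E_t\to0$.

Put $\eta=\min(c/3,a)$. Choose a deterministic $T$ such that, with probability at least $1-\delta/2$ and for all small $v$, we have $|o^f_t|\le\eta$ at every $t\ge T$ with $H_t\geq a$. This is possible because the $E_t$ do not depend on the step sizes. Then take $v$ small enough for three things to hold:

- $H_T\ge3a$;
- no step changes $H$ by more than $a/2$;
- with probability at least $1-\delta/2$, every $s$ is quiet for both $\xi^H$ and $\xi^L$.

Work on the intersection of the two events. Suppose $t>T$ is the first time after $T$ with $H_t<a$. Let $s-1$ be the last earlier time with $H_{s-1}\ge3a$. Then $H_s\ge5a/2$, and $a\le H_i<3a$ for $s\le i<t$. Hence

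$$H_t\ge 5a/2-\eta+(c-2\eta)(\tau_t-\tau_s)>a,$$

a contradiction. So $H_t\ge a$ for all $t\ge T$, and $L_t\ge L_T-\eta+(c-2\eta)(\tau_t-\tau_T)\to\infty$. Thus $\|x_t\|\to\infty$. $\square$

## 5 The Largest Safe Ratio

A mechanism *has ratio at most $\rho$* if $\max_jp_{t,j}\le\rho\min_jp_{t,j}$ at all times. Uniform selection has ratio one. Define

$$\rho^*=\frac{1+\cos\psi}{1-\cos\psi}=\cot^2\frac\psi2 .$$

**Theorem 2** *Fix $\gamma$ and $\lambda$.*

*(a) Every mechanism with ratio at most $\rho^*$ converges on every problem.*

*(b) For every $\rho>\rho^*$ there are a noise-free problem and a smooth periodic probability vector $p(\tau)$ such that the mechanism $p_t=p(\tau_t)$ has ratio at most $\rho$ and diverges.*

The mechanism in (a) may use the entire history, whereas the one in (b) never looks at the data. The number of features in (b) depends on $\rho$, $\gamma$ and $\lambda$, and is large. Table 1 shows how eligibility traces widen the safe range.

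| | $\lambda=0$ | $\lambda=0.5$ | $\lambda=0.9$ |
|---|---|---|---|
| $\gamma=0.9$ | 2.55 | 4.78 | 34.2 |
| $\gamma=0.99$ | 1.33 | 1.63 | 3.38 |
| $\gamma=0.999$ | 1.09 | 1.17 | 1.48 |

Table 1: The threshold $\rho^*$, rounded.

### 5.1 Convergence up to the Threshold

Part (a) is an application of the circle criterion [Zames, 1966]. We use the strict bounded real lemma [*e.g.*, see Boyd *et al.*, 1994] in the following form. Let $F$ and $B$ be real, let all eigenvalues of $F$ have negative real part, and suppose $\sup_{\omega\in\mathbb R}\|(i\omega I-F)^{-1}B\|<1/d$. Then, for some symmetric positive definite $Q$, the form

$$2x^TQ(Fx+By)+d^2\|x\|^2-\|y\|^2$$

is negative definite in $(x,y)$.

**Proof of Theorem 2(a)** By Theorem 1 and compactness, there is a $\psi'<\psi$ with $|\arg w^*Aw|\le\psi'$ for all $w\ne0$. The same holds for $A^{-1}$. For unit $w$ and real $\omega$ this gives $|1+i\omega w^*A^{-1}w|\ge\cos\psi'$. Therefore

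$$\|(i\omega I+A)^{-1}A\|=\|(I+i\omega A^{-1})^{-1}\|\le1/\cos\psi'<1/\cos\psi .$$

Apply the lemma with $F=B=-A$ and $d=\cos\psi$. We obtain $Q$ and $c>0$ such that

$$2x^TQA(x+y)\ge c\|x\|^2\quad\text{whenever }\|y\|\le\|x\|\cos\psi.$$

Let $\bar p_t\ge1/(2n)$ be the average of the largest and smallest entries of $p_t$. Then $\operatorname{diag}(p_t)=\bar p_t(I+\Delta_t)$, with $\|\Delta_t\|\le(\rho^*-1)/(\rho^*+1)=\cos\psi$. So Lemma 2 applies to $V(x)=x^TQx$. $\square$

### 5.2 Divergence beyond the Threshold

The preceding proof allows $\Delta_t$ to be any small matrix. A selection mechanism can only produce diagonal ones, so one might expect the bound to be loose. We show that it is exact by building a growing wave that travels around several rings of features.

The main ring carries a smoothed inverse square root singularity. Power singularities are the classical extremal examples for conjugate functions [*e.g.*, Pichorides, 1972]. This ring produces the required phase at every nonzero frequency, but the wrong sign at frequency zero. The other rings correct that sign at an arbitrarily small cost in phase.

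**Proof of Theorem 2(b)** Let $\psi_0=2\arctan(1/\sqrt\rho)$. Then $\psi_0<\psi$ and $(\rho+1)e^{i\psi_0}=\rho-1+2i\sqrt\rho$. We write $\hat y(k)$ for the coefficient of $e^{ik\tau}$ in a $2\pi$-periodic function $y$.

*Step 1: the main signal.* For an integer $N$ to be chosen, let

$$F(\tau)=\sum_{k=0}^Nc_ke^{ik\tau},\qquad c_k=\Big(1-\frac k{N+1}\Big)\binom{2k}{k}4^{-k}.$$

This is the convolution of the nonnegative Fejér kernel with $(1-e^{i\tau})^{-1/2}$. The latter function is integrable, and its argument lies in $(-\pi/4,\pi/4)$. Hence both functions $F_\pm=\operatorname{Re}F\pm\operatorname{Im}F$ are positive. Since $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$,

$$\sum_{k=1}^Nc_k^2\to\infty\quad\text{as }N\to\infty.\tag{4}$$

Define

$$y_0=F_++\sqrt\rho\,F_-,\qquad u_0=\rho F_++\sqrt\rho\,F_-,\qquad d_0=u_0/y_0 .$$

The gain $d_0$ is smooth and takes values in $[1,\rho]$. We have $\hat F_\pm(0)=1$. For $1\le k\le N$ we have $\hat F_+(k)=(1-i)c_k/2$ and $\hat F_-(k)=i\hat F_+(k)$. Consequently

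$$\hat y_0(0)\hat u_0(0)=\sqrt\rho(1+\sqrt\rho)^2,\qquad \overline{\hat y_0(k)}\,\hat u_0(k)=-iC_0e^{i\psi_0}c_k^2,$$

where $C_0=\sqrt\rho(\rho+1)/2$.

*Step 2: the correcting signals.* Put $\rho_\pm=(\rho\pm1)/2$. For $1\le l\le N$ and a parameter $\kappa>0$, define

$$d_l=\rho_++\rho_-\cos l\tau,\qquad y_l=\kappa c_l\Big(\cos l\tau-\frac{\rho_-}{4\rho_+}\Big),\qquad u_l=d_ly_l .$$

These gains also lie in $[1,\rho]$. Let $m_k=\sum_{l=0}^N\overline{\hat y_l(k)}\,\hat u_l(k)$. The signal $y_l$ contains only the frequencies $0$ and $\pm l$, and $\hat u_l(0)=\kappa c_l\rho_-/4$. Thus

$$m_0=\sqrt\rho(1+\sqrt\rho)^2-\frac{\kappa^2\rho_-^2}{16\rho_+}\sum_{l=1}^Nc_l^2,\qquad m_k=-ic_k^2\big(C_0e^{i\psi_0}+i\kappa^2C_1\big)\quad(1\le k\le N),$$

where $C_1=\rho_+/4-\rho_-^2/(16\rho_+)$.

First choose $\kappa$ so small that $|\arg(C_0e^{i\psi_0}+i\kappa^2C_1)|<\psi$. This choice does not depend on $N$. Next use (4) to choose $N$ with $m_0<0$. Finally choose $a>0$ so small that

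$$\Big|\arg\frac{-(a+ik)}{m_k}\Big|<\psi\qquad\text{for all }|k|\le N.\tag{5}$$

For $k=0$ the quotient is positive. For $k\ge1$, (5) holds at $a=0$ and follows by continuity. For negative $k$, use $m_{-k}=\overline{m_k}$.

*Step 3: the matrix.* Let $M=3N+1$. Index $n=(N+1)M$ coordinates by pairs $(l,s)$ with $0\le l\le N$ and $0\le s<M$. Let $X(\tau)$ have entries $y_l(\tau+2\pi s/M)$, and let $D(\tau)$ be diagonal with entries $d_l(\tau+2\pi s/M)$. Then

$$X(\tau)=\sum_{|k|\le N}X_ke^{ik\tau},\qquad D(\tau)X(\tau)=\sum_{|k|\le2N}U_ke^{ik\tau},$$

where $X_k$ and $U_k$ have entries $\hat y_l(k)e^{2\pi iks/M}$ and $\hat u_l(k)e^{2\pi iks/M}$.

Since $M>3N$, the nonzero vectors $X_k$ are mutually orthogonal, and $X_k^*U_{k'}=0$ for $k\ne k'$. Also $X_k^*U_k=Mm_k$. Define

$$A_\circ=-\sum_{|k|\le N}\frac{a+ik}{Mm_k}\,X_kX_k^* .$$

This matrix is real and normal. By (5), its nonzero eigenvalues lie in the open sector of half-angle $\psi$. The orthogonality relations give $A_\circ DX=-(aX+X')$. Hence $e^{a\tau}X(\tau)$ solves $x'=-A_\circ D(\tau)x$, and the map that advances this equation by one period has spectral radius greater than one.

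That spectral radius is continuous in the matrix. It therefore still exceeds one for $A=A_\circ+\sigma I$ with small $\sigma>0$. This $A$ has angle less than $\psi$.

*Step 4: the mechanism.* Take $\int_0^\tau\operatorname{tr}D$ as the new time variable, again called $\tau$. The equation becomes $x'=-A\operatorname{diag}(p(\tau))x$, where $\operatorname{diag}(p)=D/\operatorname{tr}D$. The probability vector $p$ is smooth and periodic, and has ratio at most $\rho$.

By Floquet's theorem, the fundamental matrix is $Z(\tau)e^{\tau B}$, with $B$ real and $Z$ real, invertible and periodic with twice the period of $p$. We may take $Z(0)=I$. Some eigenvalue of $B$ has positive real part. Choose $a'>0$ below that real part and different from the real part of every eigenvalue.

Solve Lyapunov's equation separately on the stable and unstable subspaces of $B-a'I$. This gives a symmetric $Y$, positive definite on the unstable subspace, such that $B^TY+YB-2a'Y$ is positive definite. Set

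$$W(\tau,x)=\big(Z(\tau)^{-1}x\big)^TY\big(Z(\tau)^{-1}x\big).$$

Then $\dot W>2a'W$ for $x\neq0$, and $W(0,x_1)>0$ for some $x_1$. Theorem 1 supplies a problem with matrix $A$, and Lemma 3 completes the proof. $\square$

## 6 Scale-Free Mechanisms

A mechanism that concentrates on large residuals will typically exceed $\rho^*$, so its safety must come from its structure. Call a mechanism *scale-free* if $p_t=p(\mu_t)$, where

1. $p$ is continuous on $\mathbb R^n\setminus\{0\}$;
2. $p(c\mu)=p(\mu)$ for all $c\neq0$; and
3. $\sum_jp_j(\mu)\mu_j^2>0$ for all $\mu\neq0$.

Its expected update direction is $g(\mu)=\operatorname{diag}(p(\mu))\mu$. A *potential* is a $C^1$ function $V$ of degree two, positive away from the origin, such that $\nabla V(\mu)$ is a positive multiple of $g(\mu)$ at every $\mu\ne0$. For example, fixed positive probabilities have the potential $\sum_jp_j\mu_j^2$.

**Theorem 3** *Fix $\lambda$ and a scale-free mechanism on $n\ge2$ features.*

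*(a) If it has a potential, it converges on every problem with $n$ features, for every $\gamma$.*

*(b) If it has no potential, there is a $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, it diverges on some noise-free problem with $n$ features.*

### 6.1 From Non-Integrability to Divergence

Consider the continuous one-form

$$\Omega=\frac{g(x)^Tdx}{g(x)^Tx}.$$

By Euler's identity, $V$ is a potential exactly when $\Omega=\frac12d\log V$. When there is no potential, $\Omega$ has nonzero integral around some closed curve. An arbitrary curve is of little use, because no fixed matrix $A$ need steer the algorithm along it. The next lemma shows that the curve can be taken to be a great circle. It is a continuous version of a theorem of Michel [1978], and we include a proof using the hemisphere transform of Funk [1916].

**Lemma 4** *If the integral of $\Omega$ around every great circle of the unit sphere is zero, then the mechanism has a potential.*

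**Proof** We show that the restriction of $\Omega$ to the sphere is exact. For $n=2$ this is the hypothesis, so let $n\ge3$. Since $g$ is odd, $\Omega$ is invariant under $x\mapsto-x$.

Suppose first that $\Omega$ is smooth. On any great two-sphere, write $d\Omega$ as $f$ times the area form. The antipodal map reverses the orientation of that sphere, so $f$ is odd. By Stokes' theorem, $f$ integrates to zero over every hemisphere.

By the Funk–Hecke formula, integration over hemispheres multiplies spherical harmonics of odd degree $l$ by

$$2\pi\int_0^1P_l(s)\,ds=2\pi\,\frac{P_{l-1}(0)-P_{l+1}(0)}{2l+1},$$

where $P_l$ is the Legendre polynomial. This multiplier is nonzero, as $P_{l-1}(0)$ and $P_{l+1}(0)$ have opposite signs. Hence $f=0$. Every tangent two-plane is tangent to a great two-sphere, so $d\Omega=0$ on the whole sphere. The sphere is simply connected, so $\Omega$ is exact there.

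For continuous $\Omega$, average its rotations against a smooth approximate identity on $SO(n)$. The averages are smooth and antipodally invariant. They have zero integrals around great circles, and they converge uniformly to $\Omega$. Each is exact, so $\Omega$ has zero integral around every piecewise $C^1$ closed curve on the sphere.

Thus $\Omega=du$ on the sphere for some $C^1$ function $u$. Put $V(x)=\|x\|^2\exp\big(2u(x/\|x\|)\big)$. The forms $\Omega$ and $\frac12d\log V$ agree on tangent and radial vectors at the unit sphere. Both are invariant under positive scaling, so they are equal. $\square$

**Proof of Theorem 3** For (a), the function $\nabla V^TAg$ is a positive multiple of $g^TAg$, which is positive away from the origin by Theorem 1. It is continuous and has degree two, so Lemma 2 applies.

For (b), Lemma 4 provides orthonormal vectors $w_1,w_2$ such that $\Omega$ has nonzero integral around the circle $w(s)=w_1\cos s+w_2\sin s$. Put

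$$G(s)=g(w(s))^Tw(s)>0,\qquad J(s)=g(w(s))^Tw'(s).$$

After reversing the orientation if necessary, $\int_0^{2\pi}J/G=-2\pi c$ with $c>0$.

Let $K=w_1w_2^T-w_2w_1^T$, so that $Kw=-w'$ and $Kw'=w$. The vector field $-Kg(x)$ is tangent to the plane of the circle. In polar coordinates $x=Rw(s)$ on that plane, it is

$$\dot s=G(s),\qquad \dot R=-RJ(s).$$

Define on the plane

$$W_0(Rw(s))=R^2\exp\Big(2\int_0^s(J/G+c)\Big).$$

The choice of $c$ makes this well defined. It is $C^1$ and has degree two, and along the field $\dot W_0=2cG\,W_0>0$.

Let $\Pi$ be the orthogonal projection onto the plane, and set

$$W(x)=W_0(\Pi x)-\ell\,\|x-\Pi x\|^2 .$$

The second term has zero derivative along $-Kg$. So $-\nabla W^TKg$ does not depend on $\ell$, and it is positive on a neighborhood of the circle. For large $\ell$, that neighborhood contains the compact set $\{\|x\|=1,\ W(x)\ge0\}$.

Fix such an $\ell$. For small $\sigma>0$ and $A=K+\sigma I$, the function $-\nabla W^TAg$ is still positive on this set. Also $W(w_1)>0$. The matrix $A$ has angle less than $\psi$ once $\tan\psi>1/\sigma$, and $\psi\to\pi/2$ as $\gamma\to1$. Theorem 1 and Lemma 3 now give the result. $\square$

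### 6.2 Mixing in Uniform Selection

For $q>0$ and $0\le\varepsilon\le1$, consider the scale-free mechanism

$$p_j(\mu)=\frac\varepsilon n+(1-\varepsilon)\frac{|\mu_j|^q}{\sum_i|\mu_i|^q}.\tag{6}$$

**Theorem 4** *Fix $\lambda$ and $n\ge3$. If $\varepsilon\in\{0,1\}$ or $q=2$, mechanism (6) converges on every problem, for every $\gamma$. In all other cases, for every $\gamma$ sufficiently close to one, it diverges on some noise-free problem with $n$ features.*

**Proof** Write $S_r=\sum_j|x_j|^r$. Differentiation verifies the following potentials:

$$S_2\quad(\varepsilon=1),\qquad S_{q+2}^{2/(q+2)}\quad(\varepsilon=0),\qquad\Big(\frac\varepsilon nS_2^2+(1-\varepsilon)S_4\Big)^{1/2}\quad(q=2).$$

For the remaining cases, work in the open positive orthant, where

$$\Gamma:=g^Tdx=\frac{\varepsilon}{2n}\,dS_2+\frac{1-\varepsilon}{(q+2)S_q}\,dS_{q+2}$$

is smooth. If there were a potential, $\Gamma$ would be a smooth multiple of the closed form $\Omega$, and so $\Gamma\wedge d\Gamma=0$. However,

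$$\Gamma\wedge d\Gamma=-\frac{\varepsilon(1-\varepsilon)}{2n(q+2)S_q^2}\;dS_2\wedge dS_q\wedge dS_{q+2}.$$

The coefficient of $dx_1\wedge dx_2\wedge dx_3$ is a nonzero multiple of the determinant with rows $(x_j,\;x_j^{q-1},\;x_j^{q+1})$, $j=1,2,3$. For $q\ne2$ the three exponents are distinct, so this determinant is not identically zero. There is no potential, and Theorem 3(b) applies. $\square$

Thus two convergent mechanisms can be combined, by a coin flip of any bias, into a divergent one. The result is also easy to repair. For every $q>0$ and $\varepsilon>0$, the mechanism

$$p_j(\mu)\ \propto\ |\mu_j|^q+\varepsilon\|\mu\|_2^q\tag{7}$$

has the potential $\big(S_{q+2}+\varepsilon S_2^{(q+2)/2}\big)^{2/(q+2)}$, and so converges on every problem. Like (6), it favors large residuals, gives every feature positive probability, and takes $O(n)$ computation. Up to the choice of $\varepsilon$, the two differ only in the norm that sets the floor: (6) uses $\sum_i|\mu_i|^q$, and (7) uses $\|\mu\|_2^q$.

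## 7 Conclusion

We have identified two exact limits on the convergence guarantee of iLSTD(λ). With no structure on the mechanism, uniformity can be relaxed to the ratio $\rho^*$ and no further. For continuous scale-free mechanisms, convergence at all discount rates is equivalent to the existence of a potential. Beyond these limits there are on-policy problems, with exactly representable value functions, on which smaller step sizes do not help.

Several questions remain. Our construction for Theorem 2 uses many dense features, and the safe ratio for a fixed number of features, or for sparse ones, may be larger. Theorems 3 and 4 do not identify the smallest discount rate at which a given mechanism fails. They also do not cover discontinuous mechanisms such as greedy selection. Finally, we have run no experiments, and it would be useful to learn how mechanism (7) performs in practice.
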